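\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WB}{\mathcal{W}_B}
\newcommand{\Ld}{L^{\dagger}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\wml}{\widehat{w}_{\mathrm{ML}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\avg}{avg}

\title{Estimation from Pairwise Comparisons:\\ A Short Proof of the Sharp Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise comparisons are often modeled through a latent vector of item qualities, as in the Bradley--Terry--Luce and Thurstone models. Shah et al.\ showed that, with $n$ comparisons among $d$ items, the minimax risk in the squared Laplacian semi-norm has order $d/n$ on every connected comparison graph. We give a short, self-contained proof of this theorem, including its sample size condition and its exponential tail bound. Both directions follow from one lemma on the gradient of the log-likelihood. The lower bound is a single application of the divergence theorem to the bias of the estimator, and the boundary term is exactly the sample size condition. No packing, testing inequality, entropy inequality or tail bound for quadratic forms is needed. The same calculation gives the topology-dependent bounds in the Euclidean norm.
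\end{abstract}

\section{Introduction}

Tournaments, consumer surveys and crowdsourcing tasks all produce records of which of two items was preferred. The usual models for such data, those of \citet{thurstone} and of Bradley, Terry and Luce (BTL) \citep{bt,luce}, give each item a real-valued quality. The probability of winning is then a function of the difference of two qualities. The statistical problem is to recover the qualities, and to understand how the accuracy depends on which pairs were compared.

The main theorem of \citet[Theorem~1]{shah} solves this problem up to constant factors when the error is measured in the semi-norm of the graph Laplacian. The purpose of this paper is to prove that theorem more simply.

\subsection{Some past work}

\citet{shah} prove their lower bound by Fano's method. They take a Gilbert--Varshamov code, map it into the parameter set through the eigenvectors of the Laplacian, bound the Kullback--Leibler divergences, and treat $d\le 9$ by a separate construction. Their upper bound combines strong convexity with the Hanson--Wright inequality.

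Other routes to lower bounds are known. \citet{hajek} apply the van Trees inequality to an oracle version of the problem and obtain a Euclidean bound in terms of vertex degrees. For the BTL model and an angular loss, \citet{hendrickx} follow Assouad's method on a hypercube of quality vectors; their upper bound uses the quadratic-form inequality of \citet{hsu}. \citet{lc21} improve the lower bounds of Shah et al.\ and confirm one direction of their conjecture on the Euclidean risk. That line of work \citep{lc20,lee} bounds mutual information by Fisher information under a log-concave prior, using an inequality that \citet{aras} derive from logarithmic Sobolev inequalities. \citet{lixu} give minimax lower bounds for BTL models with covariates.

Our tools are older than these. Deducing a minimax bound from the Cram\'er--Rao relation for biased estimators goes back to \citet{hodges} and to an argument of Rubin and Stein reported by \citet{chernoff}. Averaged multivariate forms appear in \citet{chentsov} and \citet{benhaim}. The van Trees inequality \citep{gill} is a close relative, and \citet{young} extends it to priors that do not vanish on the boundary. In the upper bound we keep the strong convexity step of Shah et al., and replace Hanson--Wright by the hyperbolic cosine argument for vector sums \citep{kallenberg,pinelis}. None of these results is assumed below; each step is proved where it is used.

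\subsection{Our contributions}

We address three questions.
\begin{itemize}
\item How little is needed for the lower bound?
\begin{itemize}
\item The covariance of the log-likelihood gradient suffices, and the same quantity gives the upper bound. We average the Cram\'er--Rao identity over the Euclidean ball of radius $B$, where $B$ is the bound on the qualities. This ball lies in the parameter set whatever the graph and the sample size, so there is no family of hypotheses or prior to construct, tune or check. The Laplacian is never diagonalized, and all $d\ge2$ are treated together.
\end{itemize}
\item Where does the sample size condition come from?
\begin{itemize}
\item It is the condition that makes our bound on the flux of the bias through the boundary of the ball comparable to the information term. Keeping both terms gives a lower bound for every $n$.
\end{itemize}
\item Is anything lost in the pre-factors?
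\begin{itemize}
\item No. We recover the original pre-factors with explicit constants, once the scale of the link function is fixed; without this the original statement cannot hold. One pre-factor stated by Shah et al.\ is not the one that their argument yields, and we prove it separately (Proposition~\ref{prop}).
\end{itemize}
\end{itemize}

\paragraph{Notation:} We write $\|u\|_M=\sqrt{u^TMu}$ for positive semidefinite $M$, and $M^\dagger$ for the Moore--Penrose pseudo-inverse. The symbol $\avg$ denotes an average under the uniform distribution. Theorem and section numbers of \citet{shah} refer to the arXiv version.

\section{Problem formulation}

We recall the setting of \citet{shah}.

\subsection{Generative models for ranking}

There are $d\ge2$ items. Their quality vector $w^*$ belongs to
\[
\WB=\{w\in H:\|w\|_\infty\le B\},\qquad\text{where } H=\{w\in\R^d:\ip{1}{w}=0\}.
\]
Comparison $i\in\{1,\dots,n\}$ is specified by a vector $x_i\in H$, the difference of two distinct standard basis vectors. The outcomes $y_i\in\{-1,1\}$ are independent, with
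\[
\Prob_{w^*}[y_i=1]=F\big(\ip{x_i}{w^*}/\sigma\big).
\]
Here $B,\sigma>0$ are known, and $F$ is a known nondecreasing function with values in $[0,1]$ and $F(-z)=1-F(z)$. Put $b=2B/\sigma$. On $[-b,b]$, the function $F$ is positive, twice differentiable and strongly log-concave:
\begin{equation}\label{eq:slc}
(-\log F)''(z)\ge\gamma>0\qquad\text{for } |z|\le b.
\end{equation}
The bounds also involve the parameters
\[
q=F(-b),\qquad \kappa=\max_{0\le z\le b}F'(z),\qquad \zeta=\frac{\kappa}{q(1-q)}.
\]
By symmetry $F'$ is even, so on $[-b,b]$ we have
\begin{equation}\label{eq:range}
0\le F'\le\kappa\qquad\text{and}\qquad q\le F\le 1-q.
\end{equation}
The maximum likelihood estimator $\wml$ maximizes the likelihood over $\WB$.

\paragraph{The scale of $F$:} The BTL model has logistic $F$ and $\kappa=1/4$. The Thurstone model has standard normal $F$ and $\kappa=1/\sqrt{2\pi}$. In general, for any $a>0$, the substitution
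\begin{equation}\label{eq:rescale}
\big(F(\cdot),\sigma\big)\mapsto\big(F(a\,\cdot),a\sigma\big),
\qquad
(\kappa,\zeta,\gamma)\mapsto(a\kappa,a\zeta,a^2\gamma)
\end{equation}
leaves the law of the data unchanged. Every model can therefore be written with $1/4\le\kappa\le1$, in which case we call it \emph{normalized}. Our results hold for every $\kappa$ and display the dependence on it.

\subsection{Fixed design and the graph Laplacian}

The vectors $x_i$ are fixed in advance, and the graph of compared pairs is connected. Its Laplacian
\[
L=\frac1n\sum_{i=1}^n x_ix_i^T
\]
has trace $2$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_d$. On $H$, the semi-norms $\|\cdot\|_L$ and $\|\cdot\|_{\Ld}$ are dual Euclidean norms. Thus
\begin{equation}\label{eq:cs}
|\ip{u}{v}|\le\|u\|_L\|v\|_{\Ld}\quad\text{for }u,v\in H,
\qquad\text{and}\qquad \tr(\Ld L)=d-1.
\end{equation}

\section{Bounds on the minimax risk}

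We state the results here and compare them with the original statements. The proofs are in the appendices.

\subsection{Minimax rates in the squared $L$ semi-norm}

Fix any $c_1>0$ and put $c_\ell=(\sqrt\kappa+1/\sqrt{c_1})^{-2}$. The sample size condition of Shah et al.\ is
\begin{equation}\label{eq:n}
n\ge\frac{c_1\sigma^2\tr(\Ld)}{\zeta B^2}.
\end{equation}

\begin{theorem}[Minimax bounds in the $L$ semi-norm]\label{thm:L}\leavevmode
\begin{enumerate}
\item[(a)] Every estimator $\wt$ satisfies
\begin{equation}\label{eq:lower}
\sup_{w^*\in\WB}\E\|\wt-w^*\|_L^2\ \ge\
(d-1)\bigg(\frac{\sqrt{\kappa\zeta n}}{\sigma}+\frac{\sqrt{\tr(\Ld)}}{B}\bigg)^{-2}.
\end{equation}
Under condition~\eqref{eq:n}, the right side is at least $\dfrac{c_\ell}{\zeta}\,\sigma^2\,\dfrac{d-1}{n}$.
\item[(b)] For every $w^*\in\WB$,
\begin{equation}\label{eq:tail}
\Prob\Big[\|\wml-w^*\|_L^2>t\,\frac{4\zeta^2\sigma^2}{\gamma^2}\,\frac{d-1}{n}\Big]\le e^{-t}
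\qquad\text{for all }t\ge1,
\end{equation}
and
\begin{equation}\label{eq:mean}
\E\|\wml-w^*\|_L^2\le\frac{\kappa\zeta}{\gamma^2}\,\sigma^2\,\frac{d-1}{n}.
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:L} contains the whole proof. Since $d/2\le d-1\le d$, part~(a) gives the lower bound of Shah et al., with a numerical constant for normalized models, and \eqref{eq:tail} is their tail bound. Integrating that tail bound gives an expected error with pre-factor $\zeta^2/\gamma^2$. The bound~\eqref{eq:mean} is stronger, because $\kappa\le\zeta/4$.

The arXiv statement of their theorem gives the pre-factor of the expected error as $\zeta/\gamma$, although its proof only integrates the tail bound. The following supplement establishes that form too. Theorem~\ref{thm:L} does not depend on it.

\begin{proposition}[The pre-factor $\zeta/\gamma$]\label{prop}
For every $w^*\in\WB$,
\[
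\E\|\wml-w^*\|_L^2\le\frac{24\log(1/q)}{\gamma}\,\sigma^2\,\frac{d-1}{n}
\le\frac{9}{\kappa}\cdot\frac{\zeta}{\gamma}\,\sigma^2\,\frac{d-1}{n}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Hence, for normalized models, every inequality of \citet[Theorem~1]{shah} holds as printed, with numerical constants.

Some normalization is necessary. The substitution~\eqref{eq:rescale} changes no risk, but it multiplies both $\sigma^2/\zeta$ and $\zeta\sigma^2/\gamma$ by $a$. With a constant independent of $\kappa$, the upper bound with pre-factor $\zeta/\gamma$ would therefore fail for small $a$. The lower bound with pre-factor $1/\zeta$ would contradict~\eqref{eq:mean} for large $a$, once the design is repeated often enough to satisfy~\eqref{eq:n}.

\subsection{Minimax rates in the squared $\ell_2$-norm}

Running the same argument on a subspace of $H$ brings out the topology of the graph.

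\begin{theorem}[Minimax bounds in the $\ell_2$-norm]\label{thm:2}\leavevmode
\begin{enumerate}
\item[(a)] Under condition~\eqref{eq:n}, every estimator $\wt$ satisfies
\[
\sup_{w^*\in\WB}\E\|\wt-w^*\|_2^2\ge\frac{c_\ell}{8\zeta}\,\frac{\sigma^2}{n}
\max\bigg\{d^2,\ \max_{2\le d'\le d}\ \sum_{i=\max\{2,\lfloor0.99d'\rfloor\}}^{d'}\frac1{\lambda_i}\bigg\}.
\]
\item[(b)] For every $w^*\in\WB$,
\[
\E\|\wml-w^*\|_2^2\le\min\Big\{\frac{\kappa\zeta}{\gamma^2},\frac{9\zeta}{\kappa\gamma}\Big\}\,
\sigma^2\,\frac{d-1}{\lambda_2 n}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:2} for the proof. This is Theorem~2 of \citet{shah}, with two corrections to the displayed lower bound. The sum omits $\lambda_1=0$. We also show the factor $1/\zeta$, which is present in their proof and in their use of the bound in their Section~5.2.

\section{Conclusions}

Both halves of the minimax theorem come from the inner product between the estimation error and the gradient of the log-likelihood. For any estimator, its expectation averages to $d-1$ over a ball, up to a boundary term. For the maximum likelihood estimator, it dominates a multiple of the squared error. The Cauchy--Schwarz inequality turns the first fact into the lower bound and the second into the upper bound. We have not treated comparisons of more than two items, or the conjecture of Shah et al.\ that the Euclidean risk has order $\tr(\Ld)/n$.

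\appendix

\section{Proof of Theorem~\ref{thm:L}}\label{app:L}

Write $r=d-1=\dim H$. The likelihood and its logarithmic gradient are
\[
p_w(y)=\prod_{i=1}^nF\big(y_i\ip{x_i}{w}/\sigma\big),\qquad S_w=\nabla_w\log p_w(y)\in H.
\]
We need one lemma, which is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem}
For every $w\in\WB$:
\begin{enumerate}
\item[(i)] $\E_wS_w=0$ and $\E_w[S_wS_w^T]\preceq(\kappa\zeta n/\sigma^2)L$. In particular, $\E_w\|S_w\|_{\Ld}^2\le\kappa\zeta nr/\sigma^2$.
\item[(ii)] $\Prob_w\big[\|S_w\|_{\Ld}^2>4t\zeta^2nr/\sigma^2\big]\le e^{-t}$ for all $t\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Lower bound}

Let $R$ be the left side of~\eqref{eq:lower}. We may assume that $\wt$ takes values in $H$, since projecting onto $H$ does not change the loss. By Jensen's inequality we may also assume that it is not randomized. Its bias
\[
\beta(w)=\E_w[\wt-w]=\sum_{y\in\{-1,1\}^n}\wt(y)\,p_w(y)-w
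\]
is a continuously differentiable vector field on $\WB\subset H$, and $\|\beta(w)\|_L^2\le R$. Differentiating the finite sum within $H$ and using $\E_wS_w=0$ gives
\[
\dv\beta(w)=\E_w\ip{\wt}{S_w}-r=\E_w\ip{\wt-w}{S_w}-r.
\]
The ball $D=\{w\in H:\|w\|_2\le B\}$ lies in $\WB$, and the ratio of its surface area to its volume is $r/B$. The divergence theorem therefore gives
\begin{equation}\label{eq:identity}
r=\avg_{w\in D}\E_w\ip{\wt-w}{S_w}-\frac rB\avg_{\nu}\ip{\beta(B\nu)}{\nu},
\end{equation}
where $\nu$ ranges over the unit sphere of $H$. (For $r=1$ this is the fundamental theorem of calculus.) By symmetry, $\avg_\nu\nu\nu^T$ is $1/r$ times the identity on $H$, so $\avg_\nu\|\nu\|_{\Ld}^2=\tr(\Ld)/r$. Apply Cauchy--Schwarz to both terms of~\eqref{eq:identity}, using \eqref{eq:cs} and Lemma~\ref{lem}(i):
\[
r\le\sqrt R\,\frac{\sqrt{\kappa\zeta nr}}{\sigma}+\frac rB\sqrt R\,\sqrt{\frac{\tr(\Ld)}{r}}
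=\sqrt{Rr}\,\bigg(\frac{\sqrt{\kappa\zeta n}}{\sigma}+\frac{\sqrt{\tr(\Ld)}}{B}\bigg).
\]
This is~\eqref{eq:lower}. The second assertion follows because, under~\eqref{eq:n},
\begin{equation}\label{eq:bracket}
\frac{\sqrt{\kappa\zeta n}}{\sigma}+\frac{\sqrt{\tr(\Ld)}}{B}
\le\Big(\sqrt\kappa+\frac1{\sqrt{c_1}}\Big)\frac{\sqrt{\zeta n}}{\sigma}.
\end{equation}

\subsection{Upper bound}\label{sec:upper}

Let $\Delta=\wml-w^*$ and $f(s)=-\log p_{w^*+s\Delta}(y)$ for $0\le s\le1$. The segment from $w^*$ to $\wml$ lies in $\WB$. Hence $f'(1)\le0$ by optimality, and $f''\ge(\gamma n/\sigma^2)\|\Delta\|_L^2$ by~\eqref{eq:slc}. It follows that
\[
\frac{\gamma n}{\sigma^2}\|\Delta\|_L^2\le f'(1)-f'(0)\le\ip{\Delta}{S_{w^*}}\le\|\Delta\|_L\|S_{w^*}\|_{\Ld}.
\]
Thus $\|\Delta\|_L^2\le\sigma^4(\gamma n)^{-2}\|S_{w^*}\|_{\Ld}^2$. Parts (i) and (ii) of Lemma~\ref{lem} now give \eqref{eq:mean} and \eqref{eq:tail}, respectively.

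\subsection{Proof of Lemma~\ref{lem}}\label{sec:lemma}

\paragraph{Moments:} With $z_i=\ip{x_i}{w}/\sigma$, we have
\[
S_w=\frac1\sigma\sum_{i=1}^nV_ix_i,\qquad V_i=\frac{y_iF'(z_i)}{F(y_iz_i)}.
\]
The $V_i$ are independent, and $y_i=\pm1$ with probability $F(\pm z_i)$. By~\eqref{eq:range},
\[
\E V_i=0,\qquad \E V_i^2=\frac{F'(z_i)^2}{F(z_i)(1-F(z_i))}\le\kappa\zeta,\qquad |V_i|\le\frac\kappa q\le\zeta.
\]
Together with $\tr(\Ld L)=r$, this proves (i).

\paragraph{Tail:} Abbreviate $\|\cdot\|_{\Ld}$ to $\|\cdot\|$. Let $u\in H$ be fixed, and let $\xi\in H$ be a random vector with mean zero and $\|\xi\|\le\rho$. Then
\[
\|u+\xi\|^2\le U:=\|u\|^2+\rho^2+2u^T\Ld\xi.
\]
The variable $U$ lies between $(\|u\|-\rho)^2$ and $(\|u\|+\rho)^2$, and its mean is the midpoint of this interval. The function $\cosh\sqrt x=\sum_{j\ge0}x^j/(2j)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord gives
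\[
\E\cosh\|u+\xi\|\le\tfrac12\cosh(\|u\|-\rho)+\tfrac12\cosh(\|u\|+\rho)
=\cosh\rho\,\cosh\|u\|\le e^{\rho^2/2}\cosh\|u\|.
\]
For $\theta>0$, apply this conditionally to each summand of $\theta S_w$ in turn, with $\rho=\theta\zeta\|x_i\|/\sigma$. We obtain
\[
\E\cosh(\theta\|S_w\|)\le e^{\theta^2v/2},\qquad\text{where }
v=\frac{\zeta^2}{\sigma^2}\sum_{i=1}^n\|x_i\|^2=\frac{\zeta^2nr}{\sigma^2}.
\]
Markov's inequality with $\theta=s/v$ gives $\Prob[\|S_w\|>s]\le2e^{-s^2/(2v)}$. At $s^2=4tv$ the right side is $2e^{-2t}$, which is at most $e^{-t}$ for $t\ge1$. This proves (ii) and completes the proof of Theorem~\ref{thm:L}. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

\subsection{Upper bound}

On $H$ we have $\|\Delta\|_2^2\le\|\Delta\|_L^2/\lambda_2$. Apply \eqref{eq:mean} and Proposition~\ref{prop}.

\subsection{Lower bound}

Let $R_2$ be the maximal squared Euclidean risk of $\wt$. For $1\le k\le d-1$, let $H_k\subset H$ be spanned by orthonormal eigenvectors for $\lambda_2,\dots,\lambda_{k+1}$, and put $T_k=\lambda_2+\dots+\lambda_{k+1}$. Restrict $w$ to $H_k$ and project $\wt$ onto $H_k$, which does not increase the error. The derivation of~\eqref{eq:identity} then applies with $(H_k,k)$ in place of $(H,r)$. By Lemma~\ref{lem}(i), the projection of $S_w$ onto $H_k$ has mean squared Euclidean length at most $\kappa\zeta nT_k/\sigma^2$. Cauchy--Schwarz in the Euclidean norm gives
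\[
k\le\sqrt{R_2}\,\bigg(\frac{\sqrt{\kappa\zeta nT_k}}{\sigma}+\frac kB\bigg)
\le\sqrt{R_2T_k}\,\bigg(\frac{\sqrt{\kappa\zeta n}}{\sigma}+\frac{\sqrt{\tr(\Ld)}}{B}\bigg),
\]
where the second step uses $k^2\le T_k\sum_{i=2}^{k+1}\lambda_i^{-1}\le T_k\tr(\Ld)$. By~\eqref{eq:bracket},
\[
R_2\ge\frac{c_\ell}{\zeta}\,\frac{\sigma^2}{n}\,\frac{k^2}{T_k}.
\]

It remains to choose $k$. For $k=d-1$ we have $T_k=2$, so $k^2/T_k\ge d^2/8$. Given $d'$, take $k=\max\{2,\lfloor0.99d'\rfloor\}-1$. Then $d'\le3k$: this is clear for $d'\le3$, and otherwise $k>0.99d'-2\ge d'/3$. Therefore
\[
\sum_{i=k+1}^{d'}\frac1{\lambda_i}\le\frac{2k}{\lambda_{k+1}}\le\frac{2k^2}{T_k},
\]
which gives the second term of the maximum. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

We bound the maximal likelihood ratio by a quotient of two integrals. Controlling such integrals by the Hellinger affinity and the Kullback--Leibler divergence is a standard device \citep{ih,zhang}.

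Let $K=\WB-w^*$. This is a convex body in $H$ that contains $0$ and $\Delta=\wml-w^*$. For $u\in K$, put $\Lambda(u)=p_{w^*+u}(y)/p_{w^*}(y)$. Expectations are taken under $w^*$, and integrals are with respect to Lebesgue measure on $H$. Expanding the function $f$ of Section~\ref{sec:upper} about $s=1$ gives
\begin{equation}\label{eq:growth}
\log\Lambda(\Delta)=f(0)-f(1)\ge\frac{\gamma n}{2\sigma^2}\|\Delta\|_L^2.
\end{equation}

\paragraph{Bounds at a fixed point:} The ratio $h=F'/F$ is decreasing by~\eqref{eq:slc}. For $z,z'\in[0,b]$ we thus have $F'(z)=h(-z)F(-z)\ge h(z')q\ge F'(z')q$. Hence $q\kappa\le F'\le\kappa$ on $[-b,b]$. Next, for $a,a'\in[q,1-q]$,
\begin{align*}
1-\sqrt{aa'}-\sqrt{(1-a)(1-a')}
&=\tfrac12\big(\sqrt a-\sqrt{a'}\big)^2+\tfrac12\big(\sqrt{1-a}-\sqrt{1-a'}\big)^2\ge\frac{(a-a')^2}{4},\\
a\log\frac a{a'}+(1-a)\log\frac{1-a}{1-a'}
&\le\frac{(a-a')^2}{a'(1-a')}\le\frac{(a-a')^2}{q^2},
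\end{align*}
where the second line uses $\log x\le x-1$. Apply these inequalities to the two winning probabilities of each comparison under $w^*$ and $w^*+u$. With $N(u)=\kappa^2n\|u\|_L^2/(4\sigma^2)$, independence gives
\begin{equation}\label{eq:fixed}
\E\,\Lambda(u)^{1/2}\le e^{-q^2N(u)}\qquad\text{and}\qquad\tfrac14\,\E\log\Lambda(u)\ge-N(u)/q^2.
\end{equation}

\paragraph{Passing to the maximizer:} Since $\Lambda$ is log-concave,
\[
\Lambda(\Delta)^{1/4}\Lambda(u)^{1/4}\le\Lambda\big((\Delta+u)/2\big)^{1/2}.
\]
Integrating over $u\in K$ and using $(\Delta+K)/2\subset K$, we get
\[
\Lambda(\Delta)^{1/4}\int_K\Lambda^{1/4}\le2^r\int_K\Lambda^{1/2}.
\]
Take logarithms and then expectations. The logarithm is concave, and $g\mapsto\log\int_Ke^g$ is convex by H\"older's inequality. Jensen's inequality and~\eqref{eq:fixed} therefore give
\[
\tfrac14\,\E\log\Lambda(\Delta)\le r\log2+\log\int_Ke^{-q^2N}-\log\int_Ke^{-N/q^2}.
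\]
Restricting the last integral to $q^2K\subset K$ and rescaling shows that it is at least $q^{2r}\int_Ke^{-q^2N}$. As $q\le1/2$, we conclude that
\[
\E\log\Lambda(\Delta)\le4r\log2+8r\log(1/q)\le12r\log(1/q).
\]
Combined with~\eqref{eq:growth}, this is the first inequality of the proposition. The second follows from $\log(1/q)\le1/(eq)\le\zeta/(e\kappa)$ and $24/e<9$. \qed

\end{document}
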